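# Link-based influence maximization under social reinforcement in bidirectional networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the link-based influence maximization problem (LIM), a spreader cannot force adoption and can only become an extra neighbour of the nodes it targets. The original guarantee for LIM assumes uniform thresholds, under which the influences of neighbours do not reinforce each other. We study LIM on arbitrary unweighted bidirectional networks, with independent thresholds that have a common unimodal density of order $x^{\alpha-1}$ near zero, where $\alpha>1$.

Suppose that the mean threshold exceeds $1/2$. If links have equal costs and none exist initially, then linking to the nodes of lowest degree is a constant-factor approximation. Moreover, the spread is within a constant factor of a sum of Katz-type centralities, for all networks and link sets, if and only if $\alpha\ge(1+\sqrt5)/2$. From this value upward, LIM with arbitrary costs or with quotas has a constant-factor approximation. Below it, no constant factor is attainable in polynomial time, assuming P ≠ NP and, for costs, the Small-Set Expansion Hypothesis. Under the same two assumptions, classical seeding has no constant-factor approximation for any $\alpha>1$.

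If the mean threshold is below $1/2$, LIM is NP-hard to approximate within any constant even with equal costs. The constants in our guarantees depend only on the threshold distribution.

## Introduction

A school that considers joining a health promotion program may ignore one recommendation and still respond to several. Oostenbroek et al. [1] introduced LIM to describe how the initiator of such a program should choose new contacts. They motivated the use of thresholds by Centola's evidence for social reinforcement [2]. Their proof of submodularity, however, assumes uniform thresholds, so that the probability of adoption is linear in the number of active neighbours. They left other threshold distributions and unequal link costs as open directions. We address both for bidirectional networks, one of the two classes of networks in their simulations.

### Current literature

**Seeding with and without reinforcement.** In the classical influence maximization problem (IMP), the chosen seeds adopt with certainty. The greedy algorithm attains a ratio arbitrarily close to $1-1/e$ for uniform thresholds [3] and, more generally, for concave distribution functions [4]. Reinforcement has mainly led to negative results. Schoenebeck and Tao [5] proved polynomial inapproximability for every fixed count-based response in which the second active neighbour matters more than the first and returns diminish thereafter. Their positive result requires a special hierarchical network.

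**Adding links.** D'Angelo, Severini and Velaj [6] studied link addition under independent cascades, where the objective is submodular. Cordasco et al. [7] minimized the number of links needed to activate a whole network with known thresholds. That problem is hard to approximate in general and is solvable on trees, cycles and cliques.

**Bidirectional networks and centrality.** Morris [8] showed that reciprocal influence prevents contagion when a common threshold exceeds $1/2$. For uniform thresholds, the expected number of additional adopters is bounded by the edge boundary of the seed set [9]. Katz centrality [10] and its variants identify optimal targets in models with linear responses [11, 12]. We know of no earlier constant-factor guarantee for reinforcing threshold distributions that holds on all bidirectional networks.

### Reinforcement in the link-based problem

We consider S-shaped distribution functions $F$, defined below, with mean $\mu$ and with $F(x)$ of order $x^\alpha$, $\alpha>1$. A larger $\alpha$ means stronger reinforcement. Write $\varphi=(1+\sqrt5)/2$. Table 1 summarizes the results.

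**Table 1. Approximability on unweighted bidirectional networks, for a fixed S-shaped $F$.**

| Thresholds | LIM, equal costs | LIM, quotas | LIM, arbitrary costs | IMP |
|---|---|---|---|---|
| $\mu>1/2$, $\alpha\ge\varphi$ | constant factor | constant factor | constant factor | hard† |
| $\mu>1/2$, $1<\alpha<\varphi$ | constant factor | hard | hard† | hard† |
| $\mu<1/2$ | hard | hard | hard | not treated |

"Hard" means NP-hard to approximate within any constant factor. A dagger marks results that assume the Small-Set Expansion Hypothesis (SSEH) [13]. The spreader has no initial links.

Thus, for $\mu>1/2$, replacing seeds by links makes the problem easier, and so does stronger reinforcement. The golden ratio has a simple informal explanation. A linked node of degree $d$ adopts unaided with probability about $d^{-\alpha}$. A hub surrounded by such nodes adopts with probability about $d^{-\alpha^2}$, and the hubs can have about $d$ followers per linked node. This joint effect, $d^{1-\alpha^2}$, is at most the direct effect exactly when $\alpha^2\ge\alpha+1$. The main task is to show that no other network, whatever its cycles and degrees, extracts more from reinforcement.

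Section "Link-based influence maximization" defines the model and develops the basic estimates. Section "Optimization algorithms" proves the positive results, and Section "Limits of approximation" proves the negative ones. Section "Discussion" describes what remains open.

## Link-based influence maximization

### Formal definition

Let $G=(V,E)$ be a finite simple undirected graph, in which each edge has weight 1 in both directions. We write $u\sim v$ for adjacency, $d_u$ for the degree, and $D_u=d_u+1$. The spreader $s\notin V$ is active from the start and has a link of weight 1 to every node of a set $S\subset V$. Node $u$ therefore has $n_u=d_u+1_S(u)$ in-neighbours. Its *exposure* is the fraction of them that is active, or 0 if $n_u=0$.

The thresholds $\theta_u$ are independent with distribution function $F$. A node adopts, that is, becomes permanently active, once its exposure reaches its threshold. The spread $\sigma(S)$ is the expected final number of adopters in $V$. LIM asks to maximize $\sigma(S)$ under one of three constraints:

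- *Equal costs:* $|S|\le k$.
- *Arbitrary costs:* $\sum_{v\in S}c_v\le k$, for given $c_v\ge0$.
- *Quotas:* $V$ is partitioned into groups, and the number of links into each group is bounded.

We call $F$ *S-shaped with exponent $\alpha>1$* if it has a density $f$ on $(0,1)$ with two properties. First, $f$ is nondecreasing on $(0,\hat x)$ and nonincreasing on $(\hat x,1)$ for some $\hat x\in(0,1]$. Second, $f(x)/x^{\alpha-1}$ lies between two positive constants near zero. **We assume this throughout.** Examples are $F(x)=x^\alpha$ and all Beta$(a,b)$ distributions with $a>1$, for which $\alpha=a$ and $\mu=a/(a+b)$.

The notation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on $F$. Note that $x^\alpha\lesssim F(x)\lesssim x^\alpha$ on $[0,1]$. We write
$$\rho_v=F(1/D_v)$$
for the probability that a link alone persuades $v$.

As an example, take $F(x)=x^2$ and a star with $d$ leaves. Seeding the centre activates everyone. A link to the centre yields only $1/(d+1)$ adopters in expectation, whereas a link to a leaf yields at least $1/4$.

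### Two stages of diffusion

In this subsection we assume $\mu>1/2$. The first lemma adapts the edge-counting idea of Morris [8] to random thresholds and a weak background of active nodes.

**Lemma 1.** *There is $\varepsilon_0>0$ with the following property. Let $B,W,U$ partition $V$, and let $b_u$ be the exposure of $u$ when only $s$ and $B$ are active. Suppose that $b_u\le\varepsilon_0$ on $U$, and that the thresholds in $U$ are independent, with $\theta_u$ conditioned to exceed $b_u$. Activate $B\cup W$, and let $A\subset U$ be the set of subsequent adopters. Then*
$$\mathbb E\sum_{u\in A}D_u\lesssim\sum_{w\in W}D_w.$$

*Proof.* Let $\theta'$ have the law of $\theta-b$ given $\theta>b$, with distribution function $F_b$. Define
$$H_b(x)=\mathbb E\big[\min(\theta',x)-(1-\theta')1_{\{\theta'\le x\}}\big]=x-(1-x)F_b(x)-2\int_0^xF_b.$$
The derivative $H_0'(x)=\int_x^1(f(t)-f(x))\,dt$ is nonincreasing on $(0,\hat x)$ and nonpositive on $(\hat x,1)$. Since $H_0(0)=0$ and $H_0(1)=2\mu-1>0$, it follows that $H_0>0$ on $(0,1]$.

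As $f$ vanishes at zero, there is $x_1>0$ such that $F_b(x)\le x/6$, and hence $H_b(x)\ge x/2$, for $b,x\le x_1$. On $[x_1,1]$ we have $H_b\to H_0$ uniformly as $b\to0$. For small $\varepsilon_0$ we thus obtain
$$F_b(x)\lesssim x\lesssim H_b(x)\qquad(b\le\varepsilon_0,\ 0\le x\le1).\tag{1}$$

Ignore nodes of $U$ with $n_u=0$, which never adopt. For $u\in U$, put $\theta'_u=\theta_u-b_u$. Let $X_u$ be the exposure that $u$ gains beyond $b_u$ when it is barred from adopting. Then $X_u$ is independent of $\theta'_u$, and $u\in A$ exactly when $\theta'_u\le X_u$.

List $W$ first, then $A$ in order of adoption, and then $U\setminus A$. Count the edges from a node of $W\cup A$ to a later node of $U$. A node $u\in A$ receives at least $n_u\theta'_u$ of these edges and sends at most $n_u(1-\theta'_u)$. A node $u\in U\setminus A$ receives $n_uX_u$ and sends none. Taking expectations gives
$$\sum_{u\in U}n_u\,\mathbb EH_{b_u}(X_u)\le\sum_{w\in W}d_w.$$
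The lemma follows from (1), because $\Pr(u\in A)=\mathbb EF_{b_u}(X_u)$ and $D_u\le2n_u$. ∎

Adoptions among the neighbours of a node can be strongly correlated. We handle this with a Burkholder–Rosenthal type inequality [14], in a form with an adjustable linear term.

**Lemma 2.** *Let $N$ count the successes in a bounded sequence of trials. Let $\Lambda$ be the sum of their success probabilities, each conditional on the past. For $q>1$ and $0<\eta\le1$,*
$$\mathbb E\big[N^q1_{\{N\ge2\}}\big]\le\eta\,\mathbb EN+C_q\eta^{1-q}\,\mathbb E\Lambda^q.$$
*In particular, $\mathbb EN^q\le2\mathbb EN+C_q\mathbb E\Lambda^q$.*

*Proof.* Put $h(j)=j^q1_{\{j\ge2\}}$ and $c=q2^q$. Then $h(j+1)-h(j)\le cj^{q-1}$ for all integers $j\ge0$. Summing the conditional increments gives $\mathbb Eh(N)\le c\,\mathbb E[\Lambda N^{q-1}]$. By distinguishing whether $c\Lambda\le\eta N/2$, we find
$$c\Lambda N^{q-1}\le(\eta/2)N^q+c^q(2/\eta)^{q-1}\Lambda^q.$$
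Now use $N^q\le h(N)+N$ and rearrange. ∎

Fix $\varepsilon\le\varepsilon_0$ with $F(\varepsilon)\le1/2$, and let $L\subset V$. In the *first stage*, only nodes of $L$ with threshold at most $\varepsilon$ may adopt. Let $B$ be the resulting set of adopters, and let $J_u$ be the number of in-neighbours of $u$ in $B\cup\{s\}$. Define
$$x_u=\frac{J_u}{D_u},\qquad p_u=\Pr(u\in B),\qquad t_u=\mathbb EJ_u=1_S(u)+\sum_{w\sim u}p_w,\qquad Q=\sum_{u\in L}D_u\mathbb Ex_u^{\alpha+1}.$$
The exposure $b_u$ after this stage lies in $[x_u,2x_u]$.

We reveal the first stage by trials. For each inactive $w\in L$ we record the level that $\theta_w$ is known to exceed, initially 0. Whenever the minimum of $\varepsilon$ and the current exposure of $w$ is above that level, we test whether $\theta_w$ is at most this minimum. Let $\lambda_w$ be the sum of the conditional success probabilities of the trials at $w$, with $\lambda_w=0$ outside $L$. A trial that raises the level from $c$ to $c'$ succeeds with probability at most $2(F(c')-F(c))$. Hence
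$$p_w=\mathbb E\lambda_w,\qquad\lambda_w\le2F(\min(\varepsilon,b_w))\lesssim\min(\varepsilon^{\alpha-1}x_w,\ x_w^\alpha).\tag{2}$$
Lemma 2 applies to $N=J_u-1_S(u)$ with $\Lambda_u=\sum_{w\sim u}\lambda_w$. Since $\Lambda_u^q\le D_u^{q-1}\sum_{w\sim u}\lambda_w^q$, it gives
$$D_u\mathbb Ex_u^q\lesssim D_u^{1-q}t_u+\sum_{w\sim u}\mathbb E\lambda_w^q\qquad(u\in V,\ q\in\{\alpha,\alpha+1\}).\tag{3}$$
The constants in (2) and (3) do not depend on $\varepsilon$.

**Lemma 3.** *For a sufficiently small $\varepsilon$, fixed from now on, and for every $L$,*
$$\sum_{u\in V}t_u\le2|S|,\qquad Q\lesssim\sum_{u\in L}\rho_ut_u,\tag{4}$$
$$\sigma(S)\lesssim\sum_{u\in L}p_u+Q+\sum_{u\notin L}D_u\mathbb Ex_u^\alpha.\tag{5}$$

*Proof.* By (2), $\sum_ut_u=|S|+\sum_wd_wp_w\le|S|+C\varepsilon^{\alpha-1}\sum_wt_w$. Summing (3) over $L$ with $q=\alpha+1$ and using (2) gives $Q\le C\sum_{u\in L}\rho_ut_u+C\varepsilon^{\alpha^2-1}Q$. For small $\varepsilon$ these inequalities imply (4).

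Next, condition on the trials and on the set
$$W=\{u\notin B:\ b_u>\varepsilon\text{ or }\theta_u\le b_u\}.$$
Lemma 1 applies, and activating $B\cup W$ can only increase the final set of adopters. Therefore $\sigma(S)\lesssim\mathbb E|B|+\mathbb E\sum_{u\in W}D_u$. A node $u\in L$ belongs to $W$ only if $b_u>\varepsilon$, which has probability $\lesssim\mathbb Ex_u^{\alpha+1}$. For $u\notin L$, we have $\Pr(u\in W)\le\Pr(b_u>\varepsilon)+\mathbb EF(b_u)\lesssim\mathbb Ex_u^\alpha$. This proves (5). ∎

## Optimization algorithms

### Equal costs

With equal costs, the degree sequence determines the optimal spread up to a constant factor.

**Theorem 1.** *Let $\mu>1/2$, and let $T$ consist of $k$ nodes of lowest degree. For every $S$ with $|S|\le k$,*
$$\sigma(S)\lesssim\sum_{v\in T}\rho_v\le\sigma(T).$$

*Proof.* The second inequality counts the nodes that are persuaded by their link alone. For the first, take $L=V$ and put $\Phi=\sum_u\mathbb Ex_u^\alpha$. Since $J_u\le J_u^\alpha$, we have $\rho_ut_u\lesssim\mathbb Ex_u^\alpha$. Thus (4) gives $Q\lesssim\Phi$, and (2) and (5) give $\sigma(S)\lesssim\Phi$.

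Let $\Delta=\max_{v\in T}D_v$ and $K\ge1$. If $J_u>K$, then $x_u^\alpha\le D_ux_u^{\alpha+1}/K$. If $J_u\le K$, then $x_u^\alpha\le K^\alpha D_u^{-\alpha}$ for $u\in T$, and $x_u^\alpha\le K^\alpha\Delta^{-\alpha}J_u$ for $u\notin T$. Using (4), we obtain
$$\Phi\le\frac QK+K^\alpha\Big(\sum_{v\in T}D_v^{-\alpha}+2k\Delta^{-\alpha}\Big)\le\frac QK+3K^\alpha\sum_{v\in T}D_v^{-\alpha}.$$
For a large constant $K$, the first term is at most $\Phi/2$. ∎

### Approximate additivity of the spread

With costs or quotas, the nodes of low degree may be unavailable, and position in the network starts to matter. Define a Katz-type centrality by
$$\kappa_v=\rho_v\Big(1+\sum_{u\sim v}\kappa_u\Big),\qquad\kappa(S)=\sum_{v\in S}\kappa_v.\tag{6}$$
Suppose $\mu>1/2$. The inequality $H_0(1/D_v)>0$ implies $d_v\rho_v<1$, and $d_v\rho_v\to0$ as $d_v\to\infty$. Hence $d_v\rho_v\le\beta$ for a constant $\beta<1$. The system (6) is therefore a contraction in the maximum norm. Its unique solution satisfies $\rho_v\le\kappa_v\le1/(1-\beta)$.

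**Theorem 2.** *Let $\mu>1/2$. For every network and every $S$, we have $\sigma(S)\gtrsim\kappa(S)$. If $\alpha\ge\varphi$, then also $\sigma(S)\lesssim\kappa(S)$.*

The idea is to compare the diffusion with the linear system (6). A constant loss at each step would accumulate along paths, so we first construct weights that absorb the errors. Put $\delta=\frac12\min\{\alpha-1,1/(\alpha-1)\}$. Given numbers $0<a_u\le\rho_u$, let $m$ be the solution of
$$m_w=1+\sum_{u\sim w}a_um_u,$$
which exists and is positive by the same contraction argument. For a small $\tau>0$, define
$$r_u=m_u/D_u,\qquad L=\{u:r_u\le\tau\},\qquad\eta_u=r_u^\delta/4,\qquad M_u=m_u(2-r_u^\delta).$$
Since $1/D_u\le r_u$, every $u\in L$ satisfies
$$D_u\ge1/\tau,\qquad\max(D_u^{-1},D_u^{1-\alpha})\le r_u^{2\delta}\le4\tau^\delta\eta_u.\tag{7}$$

**Lemma 4.** *If $\tau$ is below a positive constant depending only on $F$, then every $w\in L$ satisfies*
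$$M_w\ge1+\sum_{u\sim w,\,u\notin L}a_um_u+\sum_{u\sim w,\,u\in L}(1+\eta_u)a_uM_u.$$

*Proof.* The function $\psi(r)=r(2-r^\delta)$ is concave, vanishes at 0, and has derivative at least 1 on $[0,\tau]$. Let $z=D_w^{-1}\sum_{u\sim w,\,u\in L}a_um_u$. Then
$$M_w=D_w\psi(r_w)\ge D_w(r_w-z)+D_w\psi(z).$$
The first term equals $1+\sum_{u\sim w,\,u\notin L}a_um_u$. By Jensen's inequality, the second is at least $\sum_{u\sim w,\,u\in L}\psi(a_um_u)$. For $u\in L$ we have $a_uD_u\lesssim\tau^{\alpha-1}$, so $(a_um_u)^\delta\le r_u^\delta/2$ for small $\tau$. Consequently
$$\psi(a_um_u)\ge a_um_u(2-r_u^\delta/2)\ge(1+\eta_u)a_uM_u.\qquad∎$$

*Proof of the lower bound in Theorem 2.* Let $\pi_u$ be the probability that $u$ adopts, and put $\rho'_u=\min_{1\le j\le D_u}F(j/D_u)/j$. For large degrees $\rho'_u=\rho_u$, because $F$ is convex near zero and $F(x)/x\to0$.

Let $I_u$ be the final number of active in-neighbours of $u$ when $u$ is barred from adopting. It is independent of $\theta_u$, and it equals the actual final number unless $u$ adopts. Hence
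$$\pi_u\ge\mathbb EF(I_u/D_u)\ge\rho'_u\mathbb EI_u\ge\rho'_u\Big(1_S(u)+\sum_{w\sim u}\pi_w-d_u\pi_u\Big).$$
With $a_u=\rho'_u/(1+d_u\rho'_u)$, this reads $\pi_u\ge a_u(1_S(u)+\sum_{w\sim u}\pi_w)$. Multiply by $m_u$ and sum over $u$. The equation for $m$ then gives $\sigma(S)\ge\sum_{v\in S}a_vm_v$.

It remains to show that $\kappa_v\lesssim a_vm_v$. We have $\rho_u\le(1+CD_u^{1-\alpha})a_u$ for all $u$. By (7), we can fix $\tau$ so that Lemma 4 holds and $\rho_u\le(1+\eta_u)a_u$ on $L$. Outside $L$ we have $\kappa_u\lesssim\rho_uD_u\lesssim a_um_u$, say $\kappa_u\le Ka_um_u$ with $K\ge1$.

If $L$ is nonempty, let $K'$ be the maximum of $\kappa_w/(\rho_wM_w)$ over $L$. At a maximizer $w$,
$$K'M_w=1+\sum_{u\sim w}\kappa_u\le K\Big(1+\sum_{u\sim w,\,u\notin L}a_um_u\Big)+K'\sum_{u\sim w,\,u\in L}(1+\eta_u)a_uM_u.$$
Lemma 4 forces $K'\le K$. Thus $\kappa_v\le4Ka_vm_v$ on $L$. ∎

*Proof of the upper bound in Theorem 2.* Take $a=\rho$, so that $\kappa_u=\rho_um_u$, and run the first stage on $L=\{u:r_u\le\tau\}$. Until $\tau$ is fixed, no constant depends on it. Put $e_u=\sum_{w\sim u}\mathbb E\lambda_w^\alpha$, so that $\rho_u\mathbb E\Lambda_u^\alpha\lesssim e_u/D_u$. By (2) and (4),
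$$\sum_{u\in V}e_u\lesssim\sum_{w\in L}D_w\mathbb Ex_w^{\alpha^2}\le Q\lesssim\sum_{u\in L}\rho_ut_u.\tag{8}$$
The middle inequality uses $\alpha^2\ge\alpha+1$. This is the only use of $\alpha\ge\varphi$.

Consider $u\in L\setminus S$. Its first-stage exposure when it is barred is independent of $\theta_u$ and at most $b_u$. Hence $p_u\le\mathbb EF(J_u/d_u)$. The assumption on $f$ gives $F(1/d_u)\le(1+C/D_u)\rho_u$. By (7), for small $\tau$ and integers $0\le j\le d_u$,
$$F(j/d_u)\le(1+\eta_u/2)\rho_uj+C\rho_uj^\alpha1_{\{j\ge2\}}.$$
Lemma 2, with $\eta$ a small constant multiple of $\eta_u$, now yields
$$p_u\le(1+\eta_u)\rho_ut_u+C\eta_u^{1-\alpha}e_u/D_u.$$
For $u\in L\cap S$, Lemma 2 and $\mathbb E\Lambda_u\le1+\mathbb E\Lambda_u^\alpha$ give $\mathbb EJ_u^\alpha\lesssim1+\mathbb E\Lambda_u^\alpha$. Thus both $p_u$ and $\rho_ut_u$ are $\lesssim\rho_u+e_u/D_u$.

In either case, $y_u=\max(p_u,\rho_ut_u)$ satisfies
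$$y_u\le(1+\eta_u)\rho_u\sum_{w\sim u,\,w\in L}y_w+C\rho_u1_S(u)+C\eta_u^{1-\alpha}e_u/D_u.$$
Multiply by $M_u\le2m_u$, sum over $L$, and apply Lemma 4. Since $r_u\eta_u^{1-\alpha}\lesssim\sqrt\tau$ on $L$, we obtain
$$Z:=\sum_{w\in L}y_w\Big(1+\sum_{u\sim w,\,u\notin L}\kappa_u\Big)\lesssim\kappa(S)+\sqrt\tau\sum_{u\in L}e_u.$$
By (8), the last sum is $\lesssim Z$. Fixing $\tau$ small enough therefore gives $Z\lesssim\kappa(S)$.

The first two terms in (5) are $\lesssim Z$. For $u\notin L$ we have $D_u^{1-\alpha}\lesssim\rho_uD_u\le\kappa_u/\tau$. So (3) and (8) bound the third term by a constant times
$$\sum_{u\notin L}(\kappa_ut_u+e_u)\lesssim\kappa(S)+Z.$$
Hence $\sigma(S)\lesssim\kappa(S)$. ∎

### Costs and quotas

**Corollary 1.** *If $\mu>1/2$ and $\alpha\ge\varphi$, then LIM with arbitrary costs or with quotas has a deterministic constant-factor approximation. Given the numbers $\rho_v$, it uses $O((|V|+|E|)\log|V|)$ arithmetic operations.*

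*Proof.* Iterate (6) from zero. Since $\kappa_v\gtrsim|V|^{-\alpha}$, all values are correct within a factor 2 after $O(\log|V|)$ iterations. With quotas, select the largest values in each group. With costs, discard unaffordable nodes and sort the others by $\kappa_v/c_v$. Select the longest affordable prefix or the best single node, whichever has the larger value. This is the usual factor-2 rule for the knapsack problem. Theorem 2 transfers both guarantees from $\kappa$ to $\sigma$. ∎

Theorem 2 holds for every $S$, so the corollary also applies to the total spread of a spreader that already has links.

## Limits of approximation

### Reinforcement below the golden ratio

**Theorem 3.** *Let $\mu>1/2$ and $1<\alpha<\varphi$, and put $\gamma=1+\alpha-\alpha^2>0$.*

*(a) There are arbitrarily large networks and nonempty sets $S$ with*
$$\sigma(S)\gtrsim|V|^{\gamma(\alpha-1)/\alpha}\sum_{v\in S}\sigma(\{v\}).$$
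*Hence subadditive functions, and in particular sums of node scores, cannot approximate $\sigma$ within a constant factor on all networks.*

*(b) LIM with quotas is NP-hard to approximate within any constant factor.*

*(c) Under SSEH, the same holds for LIM with arbitrary costs.*

We encode a convex maximization problem. Let $\mathcal E$ be a multiset of nonempty subsets, called hyperedges, of a set $I$ of items. Suppose that every hyperedge has at most $h$ items and that $\mathcal E$ is *regular*: every item lies in exactly $g\ge1$ hyperedges. For $y\in[0,1]^I$, put
$$y(e)=\sum_{i\in e}y_i,\qquad\operatorname{val}(y)=\sum_{e\in\mathcal E}y(e)^\alpha.$$

Build a network with $N$ *candidates* per item and $K$ *hubs* per hyperedge. Join each hub to all candidates of its items, and give it private leaves until its degree is $2hN$. Every candidate has degree $d=gK$. Put $\rho=F(1/(d+1))$ and $\Omega=KNh^{1-\alpha}\rho^\alpha$.

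**Lemma 5.** *Let $\mu>1/2$ and $N^{\alpha-1}\ge d\ge1/\varepsilon$. Let $S$ be a set of candidates containing a fraction $y_i$ of those of item $i$. Then*
$$\Omega\operatorname{val}(y)\lesssim\sigma(S)\lesssim\Omega\operatorname{val}(y)+\rho|S|.$$

*Proof.* Take $L=S$. In the first stage, the nodes of $S$ adopt independently with probability $\rho$. For a hub $u$ of $e$, the variable $J_u$ is binomial with mean $\rho Ny(e)$. By Jensen's inequality, $u$ eventually adopts with probability $\gtrsim(\rho y(e)/h)^\alpha$. At least $hN$ leaves then follow it. This gives the lower bound.

The first two terms of (5) are $\lesssim\rho|S|$, and only hubs contribute to the third. By Lemma 2, hub $u$ contributes $\lesssim(hN)^{1-\alpha}(\mathbb EJ_u+(\mathbb EJ_u)^\alpha)$. These quantities sum to at most $N^{1-\alpha}d\rho|S|+\Omega\operatorname{val}(y)$. ∎

We use two standard problems.

*Label Cover.* An instance consists of a simple biregular bipartite graph, a label set for each side, and a map $\pi_{vw}$ from left labels to right labels for each edge $vw$. A labelling satisfies $vw$ if $\pi_{vw}$ sends the label of $v$ to that of $w$. For every $\zeta>0$, it is NP-hard to distinguish fully satisfiable instances from those in which at most a fraction $\zeta$ of the edges can be satisfied [15, 16].

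*Small-set expansion.* Let $P$ be the random walk matrix of a regular multigraph on $n$ vertices, and take inner products with respect to the uniform probability measure. SSEH [13] states that for every $\eta>0$ there is $\nu>0$ for which the following cases are NP-hard to distinguish. Either some set $T$ of $\nu n$ vertices has $\langle1_T,P1_T\rangle\ge(1-\eta)\nu$, or every such set has $\langle1_T,P1_T\rangle\le\eta\nu$. Our use of it follows the known connection between expansion and operator norms [17].

**Lemma 6.** *For regular $\mathcal E$, the maximum of $\operatorname{val}$ is NP-hard to approximate within any constant factor in each of these settings:*

*(i) $1<\alpha\le2$, the items are partitioned, and $y$ sums to at most 1 on each part;*

*(ii) $\alpha>1$, SSEH holds, all hyperedges have size $h$, and $\sum_iy_i\le k$ for an integer $k\ge1$.*

*In both settings the maximum is at least 1 and is attained at a 0/1 vector.*

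*Proof.* The last statement holds because $\operatorname{val}$ is convex and nondecreasing.

(i) The items are the pairs $(v,a)$ of a left vertex and a label, partitioned according to $v$. Each right vertex $w$ and label $b$ give the hyperedge $\{(v,a):v\sim w,\ \pi_{vw}(a)=b\}$, if it is nonempty. This family is regular. Suppose that there are $n$ right vertices, each of degree $\Delta$. A satisfying labelling has value $n\Delta^\alpha$. For an arbitrary left labelling, let $s_w$ be the largest fraction of the edges at $w$ that one label satisfies. The value is at most $\Delta^\alpha\sum_ws_w^{\alpha-1}$. In the negative case, concavity bounds this by $n\Delta^\alpha\zeta^{\alpha-1}$.

(ii) Put $h=\lceil1/\eta\rceil$, $I=[n]\times[h]$ and $k=\nu nh$. For each vertex and each sequence of $h$ edges at it, with repetitions allowed and other endpoints $i_1,\dots,i_h$, include the hyperedge $\{(i_1,1),\dots,(i_h,h)\}$. This family is regular and has polynomial size. Let $X=y(e)/h$ for a random hyperedge $e$, so that $\operatorname{val}(y)=|\mathcal E|h^\alpha\mathbb EX^\alpha$. In the positive case, the indicator of $T\times[h]$ gives $\mathbb EX^\alpha\ge\nu(1-\eta)^\alpha$ by Jensen's inequality.

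In the negative case, put $\xi=\eta^{1/3}$ and assume, as we may, that $\nu n\ge2$. For $|T|=\nu n$, the set $T'=T\cup\{P1_T>\xi\}$ has at most $2\nu n/\xi$ vertices. A random $\nu n$-subset of $T'$ contains any given pair with probability at least $\xi^2/8$. Hence $\langle1_{T'},P1_{T'}\rangle\le8\xi\nu$, and
$$\|P1_T\|^2\le\xi\nu+\langle1_{T'},P1_{T'}\rangle\le9\xi\nu.$$
By convexity and monotonicity, the same bound holds for $\|P\bar y\|^2$, where $\bar y_i=h^{-1}\sum_jy_{(i,j)}$ and $y$ is feasible. Given the initial vertex, the $h$ terms of $X$ are independent. Therefore $\mathbb EX\le\nu$ and $\mathbb EX^2\le\nu/h+\|P\bar y\|^2\le10\xi\nu$. By Hölder's inequality if $\alpha<2$, and by $X\le1$ otherwise,
$$\mathbb EX^\alpha\le\nu(10\xi)^{\min(\alpha-1,1)}.$$
The gap between the two cases is unbounded as $\eta\to0$. ∎

*Proof of Theorem 3.* For (a), take one item, one hyperedge and $N=\lceil d^{1/(\alpha-1)}\rceil$. By Lemma 5, a single candidate has spread $\lesssim\rho$. All $N$ candidates together have spread $\gtrsim dN\rho^\alpha\gtrsim d^\gamma N\rho$. The number of nodes is of order $d^{\alpha/(\alpha-1)}$, which gives (a).

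For a general $\mathcal E$ we have
$$\rho|S|/\Omega\lesssim|I|\,h^{\alpha-1}g^{\alpha(\alpha-1)}K^{-\gamma}.$$
As $\gamma>0$, polynomially large $K$ and $N$ satisfy the hypotheses of Lemma 5 and ensure $\rho|S|\le\Omega$. For (b), give the candidates of each part quota $N$, and give the remaining nodes quota 0. For (c), use budget $kN$, cost 1 for candidates, and cost $kN+1$ for other nodes. In both cases the optimal spread is within a constant factor of $\Omega\max\operatorname{val}$, and Lemma 6 applies. ∎

### Comparison with IMP

A seed adopts whatever its degree. As a result, no amount of reinforcement makes IMP approximable when $\mu>1/2$.

**Theorem 4.** *Let $\mu>1/2$ and assume SSEH. For every $\alpha>1$, IMP with $k$ seeds on unweighted bidirectional networks is NP-hard to approximate within any constant factor.*

*Proof.* Take an instance from Lemma 6(ii). Create one node per item and $K\ge kh^\alpha$ nodes per hyperedge, each adjacent to its $h$ items. Let $B$ be the set of seeded items and $y$ its indicator. The first round gives spread $\gtrsim Kh^{-\alpha}\operatorname{val}(y)$.

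For the upper bound, apply Lemma 1 with $S=\emptyset$. Let $W$ consist of the hyperedge nodes that are seeds, have $b_u>\varepsilon$, or have $\theta_u\le b_u$. Then $\mathbb E|W|\lesssim k+Kh^{-\alpha}\operatorname{val}(y)$. Nodes of $W$ have degree $h$, and no node has smaller degree, so $\mathbb E|A|\lesssim\mathbb E|W|$. The optimal spread is thus within a constant factor of $Kh^{-\alpha}\max\operatorname{val}$. ∎

### Mean threshold below one half

**Theorem 5.** *If $\mu<1/2$, then LIM with equal costs is NP-hard to approximate within any constant factor.*

The idea is that adoption can now travel as a front through a chain of large groups. Such chains serve as the wires of a Boolean circuit.

The function $F(x)-x$ is first convex and then concave, vanishes at 0 and 1, is negative near 0, and has integral $1/2-\mu>0$. So there is $x^*\in(0,1)$ with $F(x)<x$ on $(0,x^*)$ and $F(x)>x$ on $(x^*,1)$. Fix $Y\in(\max(x^*,1/2),1)$ such that $\int_0^Y(\min(F(t),Y)-t)\,dt>0$, and put
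$$\tilde F_\eta(x)=\min\{Y,\ \max\{0,\ F((1-\eta)x)-\eta\}\}.$$
The next lemma uses the area argument from the theory of spatially coupled systems [18].

**Lemma 7.** *For every sufficiently small $\eta>0$ there are integers $R$ and $\ell$ with the following property. Let $y_{1-R},\dots,y_{\ell+R}\in[0,1]$, and write $x_i=\frac1{2R}\sum_{0<|j-i|\le R}y_j$. If $y_i\ge Y$ for $i\le0$ and $y_i\ge\tilde F_\eta(x_i)$ for $1\le i\le\ell$, then $y_1\ge Y$.*

*Proof.* Choose $Y'\in(x^*,Y)$ with $F(Y')>Y$. By uniform convergence as $\eta\to0$, for large $R$ and small $\eta$ we have $\tilde F_\eta=Y$ on $[Y',1]$ and
$$\int_z^Y(\tilde F_\eta(t)-t)\,dt>\frac1{2R}\qquad(0\le z\le Y').\tag{9}$$
On all of $\mathbb Z$, start from $y_i=Y$ for $i\le0$ and $y_i=0$ otherwise. Repeatedly replace all $y_i$ with $i\ge1$ by $\tilde F_\eta(x_i)$. The iterates increase to a limit $y$ that is nonincreasing in $i$ and satisfies $y_i\ge\tilde F_\eta(x_i)$ for all $i$.

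Let $z=\lim_{i\to\infty}y_i$ and $\Delta_j=y_{j-1}-y_j$. The $x_i$ decrease from $Y$ to $z$ in steps of at most $1/(2R)$. Comparison with a Riemann sum gives
$$\begin{aligned}\int_z^Y\tilde F_\eta-\frac1{2R}&\le\sum_i(x_{i-1}-x_i)y_i\\&=z(Y-z)+\frac1{2R}\sum_{r=1}^R\sum_{j,l}\Delta_j\Delta_l\big(1_{\{l>j-r\}}+1_{\{l>j+r\}}\big).\end{aligned}$$
Exchanging $j$ and $l$ in the second indicator shows that each inner sum is at most $(Y-z)^2$. The right-hand side is thus at most $(Y^2-z^2)/2$, and (9) forces $z>Y'$.

Hence $x_1>Y'$, and then $y_1=Y$, after finitely many iterations. These iterations change only the coordinates $1,\dots,\ell$ for some $\ell$. By induction, any sequence as in the statement dominates them. ∎

*Proof of Theorem 5.* Fix a rational $c$ with $x^*/Y<c<\min(1,2x^*)$. Let $\omega<1/10$ be an arbitrarily small positive constant with $c/2+\omega<x^*$. Choose $t$ so that the $t$-fold iterate of $F$ maps $cY$ above $Y$ and maps $c/2+\omega$ below $\omega$. Then take $\eta$ sufficiently small, and take $R,\ell$ from Lemma 7. Constants in this proof may depend on these choices, and $N$ denotes a large integer.

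*Blocks.* A block is an independent set of nodes, and joining two blocks means adding all edges between them. The *level* of a block is its final fraction of adopters. The block is *on* if its level is at least $Y$, and *off* if its level is at most $\omega$. It is *typical* if the empirical distribution function of its thresholds is uniformly within $\eta$ of $F$. A block of size $n$ fails to be typical with probability at most $2e^{-2\eta^2n}$ [19].

Every block will have designated *input* blocks. They contain at least a fraction $1-\eta/2$ of the in-neighbours of each of its nodes, counting a possible link. If a fraction $x$ of the input nodes is active at the end, a typical block satisfies
$$F((1-\eta/2)x)-\eta\le\text{level}\le F(x+\eta)+\eta,\tag{10}$$
wherever the links are placed. The upper bound also holds from one round to the next. A *relay* is a block whose inputs are previously built blocks. We make it smaller than these by a large constant factor, so that their input condition is preserved. In describing wires and gates, we assume that all blocks are typical.

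*Wires.* A wire is a sequence of blocks, each joined to those within distance $R$. Consecutive sizes differ by a factor of at most $1+\xi$, where $(1+\xi)^{-2R}=1-\eta/2$. At one or both ends, the outermost $R$ blocks are relays fed by an earlier block, called a *source*. The inputs of every other block are its neighbours in the wire.

If all sources are off, the whole wire is off. Indeed, $F(\omega+\eta)+\eta\le\omega$, so no block can be the first to exceed $\omega$. If one source is on, then its $R$ relays are on by (10). Repeated use of (10) and Lemma 7 then shows that all blocks are on, except possibly the $\ell+R$ at the far end.

*Gates.* Signals are carried by blocks of size $N$, each used at most twice. An OR gate is a sufficiently long wire with two sources, which widens to an output block of size $N$ in its middle. With one source, the same construction copies a signal.

An AND gate starts with a relay whose inputs are two signal blocks and an idle block, in proportions $c/2$, $c/2$ and $1-c$. The idle block is joined to a second block of the same size, and each is the input of the other. Both stay off, by the argument used for wires. The active fraction of the inputs is at least $cY$ if both signals are on, and at most $c/2+\omega$ if one is off. By (10), a series of $t$ relays turns these cases into on and off, respectively. A wire then restores the size $N$. Each gate has a constant number of blocks, all of size $\Theta(N)$.

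*Triggers.* We next construct a fixed rooted graph $\Gamma$. If all its nodes are linked, its root will adopt with probability greater than $Y$, even when the root has one additional inactive neighbour.

Take a wire without sources whose block sizes grow geometrically from a large constant to $N'$, followed by $\ell+R$ further blocks of size $N'$. Link all its nodes. With probability at least some $q>0$ independent of $N'$, all nodes in the first $R$ blocks adopt through their links alone and all other blocks are typical. The first block of size $N'$ is then on. Combine $M$ independent copies by OR gates of signal size $N'$, and join a root to the output block. As $N'\to\infty$, the root adopts with probability at least $(1-(1-q)^M)F(Y)-o(1)$. This exceeds $Y$ for suitable constants $M$ and $N'$.

*Switches.* A switch is a block of $N$ nodes, each of which has as its inputs the roots of $N$ private copies of $\Gamma$. Suppose that all nodes of all $N^2$ copies are linked. Except with probability exponentially small in $N$, each switch node then sees at least $YN$ active roots, and a typical switch is on.

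Suppose instead that at most $\eta^2N^2$ copies contain a linked node. Then at most $\eta N$ switch nodes have more than $\eta N$ such copies. A copy without links stays inactive until its switch node adopts. So every other switch node adopts only if its threshold is at most $2\eta$. A typical switch then has level at most $F(2\eta)+2\eta\le\omega$ and is off.

*The reduction.* For every constant $K$, it is NP-hard to distinguish Set Cover instances with a cover of $k$ sets from those with no cover of at most $Kk$ sets [20]. Take $K=|\Gamma|/\eta^2$. Use one switch per set, and build a monotone circuit that tests whether the chosen sets form a cover. Let its output feed a final wire that is so long that, without its last $\ell+R$ blocks, it contains at least $(1-\omega)|V|$ nodes. Allow $kN^2|\Gamma|$ links. For polynomially large $N$, with probability at least $1-\omega$, all blocks outside the copies of $\Gamma$ are typical and all fully linked switches are on.

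If a cover of $k$ sets exists, link all nodes in the copies of $\Gamma$ at its switches. The spread is at least $(1-\omega)^2Y|V|\ge|V|/3$. In the negative case, any feasible link set meets more than $\eta^2N^2$ copies at no more than $Kk$ switches. The corresponding sets do not form a cover. On the above event all other switches are off, and hence so is the final wire. The spread is therefore at most $3\omega|V|$. Since $\omega$ is arbitrarily small, the theorem follows. ∎

## Discussion

The results have several limitations.

First, the approximation constants depend on $F$ and have not been optimized. The theorems identify when a guarantee independent of the network exists. They do not show that our rules outperform the greedy algorithm of [1] on a given small network.

Second, we assume unit weights and bidirectional influence. Some restriction on the weights is needed, because very heavy links act as seeds and Theorem 4 shows that seeding is hard. Theorem 1 also counts all links of the spreader in its budget, whereas Corollary 1 allows arbitrary existing links.

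Third, the hardness results for arbitrary costs when $\mu>1/2$ and for IMP rely on SSEH. The threshold for approximate additivity is unconditional, and the threshold for quotas requires only P ≠ NP.

Finally, the case $\mu=1/2$ remains open. Among the Beta$(a,b)$ distributions with $a>1$, the symmetric ones are the only ones for which Table 1 does not classify LIM.

## Conclusion

On unweighted bidirectional networks with S-shaped thresholds of mean above $1/2$, LIM admits guarantees without submodularity. With equal costs and no initial links, targeting the least connected nodes is optimal up to a constant factor. The spread is approximately additive on all such networks exactly when the exponent of reinforcement is at least the golden ratio. In that case, a single centrality computation handles both costs and quotas. When the mean threshold is below $1/2$, no polynomial-time constant-factor guarantee exists unless P = NP.
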